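# A Short Validity Proof for the Black and White Traveling Salesman Formulation and Its Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghiani, Laporte and Semet gave an integer linear program for the undirected *Black and White Traveling Salesman Problem* (BWTSP), and strengthened it with cardinality, Hamiltonian chain and mop inequalities. This note gives a short unified proof of the validity of the model and of all these inequalities. One counting lemma yields both the length and the cardinality constraints. The remaining cardinality inequalities follow from the degree equations, complementation and rounding, and the chain and mop inequalities share one case distinction. The inequalities are obtained in their original form when lengths satisfy the triangle inequality. For arbitrary non-negative lengths they hold with shortest path distances in specified places. The model is exact once edges that join two black vertices and exceed the length bound are excluded. Examples show that these provisos cannot be dropped.

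**Key words:** Traveling salesman problem, valid inequalities, multistar inequalities, mixed-integer rounding.

---

Let $G=(V,E)$ be a complete undirected graph on $n\ge3$ vertices, with edge lengths $c_e\ge0$. The vertices form a *black* set $B$, with $|B|\ge2$, and a *white* set $W$. A *tour* is a Hamiltonian cycle, and its black vertices cut it into $|B|$ paths called *chains*. Given a positive integer $Q$ and a bound $L>0$, a tour is *feasible* if each chain has at most $Q$ white vertices and length at most $L$. The BWTSP asks for a shortest feasible tour. It arises in aircraft maintenance routing and in the design of fiber rings.

Ghiani, Laporte and Semet (2005), henceforth GLS, based a branch-and-cut algorithm on a model in the edge variables. Their main mathematical result is the validity of this model and of its additional cuts, which they present as twelve propositions supported by two lemmas. Their cardinality analysis distinguishes three types of paths, treats lower and upper bounds separately, and compares slopes in a plane. Other formulations were later developed by Muter (2015) and by Gouveia, Leitner and Ruthmair (2017). We know of no other proof of the whole GLS result.

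The tools used here are classical. Counting the visits of a tour to a set is the usual argument for capacity constraints (Laporte, Nobert and Desrochers 1985), and GLS add to it the cost of reaching a black vertex. Inequalities (8) and (9) below correspond to the large and intermediate multistars of Araque, Hall and Magnanti (1990). Letchford, Eglese and Lysgaard (2002) gave unified validity proofs for multistars in vehicle routing. Complements of customer sets appear in separation heuristics (Lysgaard, Letchford and Eglese 2004), and Lemma 2 is the basic mixed-integer rounding inequality (Nemhauser and Wolsey 1990).

Our purpose is to show how little is needed once these tools are combined. The main saving is that the upper bounds of GLS require no counting of their own: they come from the lower bound applied to the complementary white set. Section 1 contains the complete proof, which relies on no cited result, and Section 2 concludes. The Appendix explains the provisos. Numbered formulas keep their GLS numbers, and auxiliary ones carry letters.

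## 1. Formulation and valid inequalities

Let $d_{uv}$ be the shortest path distance with respect to $c$, with $d_{vv}=0$, and let $d(v,X)=\min_{u\in X}d_{vu}$. **Under the triangle inequality $d=c$, and all inequalities below are exactly those of GLS.**

Write $E(S)$ for the edges with both ends in $S$, and $\delta(S)$ for those with exactly one. In the notation $(u,v)\in\delta(S)$, the end in $S$ is $u$. For $F\subseteq E$, put $x(F)=\sum_{e\in F}x_e$. The model is

$$\text{Minimize }\sum_{e\in E}c_ex_e \tag{1}$$

subject to

$$x(\delta(\{v\}))=2\qquad(v\in V) \tag{2}$$

$$x(\delta(S))\ge2\qquad(S\subset V,\ 3\le|S|\le n-3) \tag{3}$$

$$x(\delta(S))\ge2\lceil|S|/Q\rceil\qquad(S\subseteq W,\ |S|\ge2) \tag{4}$$

$$\sum_{e\in E(S)}c_ex_e\le\sum_{(u,v)\in\delta(S)}\bigl(L/2-c_{uv}-d(v,B)\bigr)x_{uv}\qquad(S\subseteq W) \tag{5}$$

$$x_e\in\{0,1\}\qquad(e\in E), \tag{6}$$

where (5) is omitted if $L=\infty$. An inequality is *valid* if the incidence vector of every feasible tour satisfies it.

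For $S\subseteq W$, split $x(\delta(S))$ as $b+w$, where $b$ is the part on edges leading to $B$ and $w$ is the part on edges leading to $W\setminus S$. Put $\rho=(b+w)/2$. Deleting from a tour all vertices outside $S$ leaves disjoint paths, possibly single vertices, which we call *runs*. Each run meets two tour edges of $\delta(S)$. Hence there are $\rho$ runs, and

$$x(E(S))=|S|-\rho .$$

**Lemma 1.** Let $\ell_e\ge0$ be edge weights, and let $\ell(v,B)$ be the least weight of a path from $v$ to $B$. If every chain of a tour $x$ weighs at most $M$, then for all $S\subseteq W$,

$$\sum_{e\in E(S)}\ell_ex_e+\sum_{(u,v)\in\delta(S)}\bigl(\ell_{uv}+\ell(v,B)\bigr)x_{uv}\le M\rho. \tag{A}$$

**Proof.** The chain containing a given run consists of that run, its two edges $(u,v)\in\delta(S)$, and a path from each of the two outer ends $v$ to $B$. The terms of (A) belonging to this run therefore total at most $M$. Add over the $\rho$ runs. □

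For a feasible tour we may take $\ell\equiv1$ and $M=Q+1$. The left-hand side of (A) is then $(|S|-\rho)+2\rho+w$, so

$$|S|+w\le Q\rho. \tag{B}$$

**Proposition 1.** The feasible tours are precisely the solutions of (2)–(6) that use no edge of $E(B)$ longer than $L$.

**Proof.** Constraints (2), (3) and (6) say that $x$ is a tour. A feasible tour has no edge longer than $L$. It satisfies (4) by (B) and the integrality of $\rho$, and it satisfies (5) by Lemma 1 with $\ell=c$ and $M=L$.

Conversely, let $S\ne\emptyset$ be the set of white vertices of a chain, so that $b=2$ and $w=0$. Then (4) gives $|S|\le Q$, which is automatic if $|S|=1$, and (5) says that the chain has length at most $L$. A chain without white vertices is a single edge of $E(B)$. □

### 1.1 Cardinality constraints

Put $g=Q|B|-|W|$ and $N=x(E(B))$. If $Q\ge2$, put $a=\lfloor g/(Q-1)\rfloor$. Finally let $t=(b-w)/2=b-\rho$, which is an integer for every tour. The next statement covers Propositions 2 and 4–8 of GLS.

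**Proposition 2.** For every $S\subseteq W$, the following inequalities are valid:

$$(Q-2)w+Qb\ge2|S| \tag{8}$$

$$w\le2\min\{|S|,|W\setminus S|\} \tag{10}$$

$$b+w\le2\min\{|S|,|V\setminus S|\} \tag{11}$$

$$b\le\min\{2|B|,\ |S|+a\}\qquad(\text{if }Q\ge2) \tag{13}$$

$$b-w\le2\lfloor(g+|S|)/Q\rfloor \tag{14}$$

$$Qb-(Q-2)w\le2(g-QN+|S|). \tag{15}$$

**Proof.** The degree equations give (10), (11) and $b\le2|B|$, and (8) is (B) multiplied by two.

A tour has $2|B|-2N$ edges between $B$ and $W$. Replacing $S$ by $W\setminus S$ thus changes $b$ into $2|B|-2N-b$ and preserves $w$, so it changes $\rho$ into $|B|-N-t$. Inequality (B) for $W\setminus S$ therefore reads

$$Qt+w\le g-QN+|S|. \tag{C}$$

This is (15). Dropping $w$ and $N$ and rounding gives (14). Dropping only $N$ and substituting $w=b-2t$ gives

$$(Q-2)t+b-|S|\le g. \tag{D}$$

Since $t=b-\rho\ge b-|S|$, for $Q\ge2$ we obtain $(Q-1)(b-|S|)\le g$. Rounding gives (13). □

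The two remaining families, Propositions 3 and 9 of GLS, are roundings of (B) and (D).

**Lemma 2.** Let $0\le f\le R$ and $y\ge0$, and let $z$ be an integer. If $y\ge f+Rz$, then $y\ge f(z+1)$.

**Proof.** If $z\ge0$, then $Rz\ge fz$. Otherwise $f(z+1)\le0$. □

**Proposition 3.** Let $Q\ge3$, $R=Q-2$ and $S\subseteq W$.

i) If $f=|S|\bmod R$ is not zero, the following inequality is valid:

$$w+(1+2/f)\,b\ge2\lceil|S|/R\rceil. \tag{9}$$

ii) If $h'=(a-g)\bmod R$ is not zero, the following inequality is valid:

$$h'w-(h'+2)\,b\ge-2|S|-2(h'+1)a. \tag{16}$$

Moreover, for real $b,w$ with $b\ge|S|+a-h'$, inequality (16) implies (15) taken with $N=0$.

**Proof.** i) Write $|S|=Rj+f$. As $w=2\rho-b$, inequality (B) reads $b\ge f+R(j-\rho)$. Lemma 2 gives $b\ge f(j+1-\rho)$, which is (9).

ii) Write $g=(R+1)a+\sigma$ with $0\le\sigma\le R$. Then $h'\equiv-\sigma\pmod R$, and $h'\ne0$ forces $h'=R-\sigma$. Put $y=|S|+a-b$, which is non-negative by (13). In this notation,

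$$\text{(D) is }\ y\ge h'+R(t-a-1),\qquad\text{(16) is }\ y\ge h'(t-a).$$

So Lemma 2 gives (16). For the last claim, $y\le h'$ and (16) imply $t-a-1\le0$. Hence $y\ge h'+h'(t-a-1)\ge h'+R(t-a-1)$. This is (D), which is (15) with $N=0$. □

GLS define $f$ and $h'$ as the residues modulo $R$ of $|S|-R\lceil|S|/Q\rceil$ and $a-g+R\lfloor(g+|S|)/Q\rfloor$. These agree with ours, and their further hypotheses are not needed. Their dominance argument compares two lines in the $(b,w)$-plane, which amounts to taking $N=0$ as above.

### 1.2 Length constraints

For distinct $p,q\notin S$, let $H_S(p,q)$ be the least length of a path from $p$ to $q$ whose set of inner vertices is $S$. Let $H^d_S(p,q)$ be the same quantity computed with $d$ in place of $c$. Define

$$\Lambda_S(p,q)=H_S(p,q)+d(p,B\setminus\{q\})+d(q,B\setminus\{p\}).$$

The second term vanishes if $p$ is black, and the third if $q$ is black. Thus the next statement contains Propositions 10–12 of GLS.

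**Proposition 4.** Let $r,s$ be distinct vertices of $S\subseteq W$. Let $T_1,T_2\subseteq V\setminus S$ be disjoint sets with $\Lambda_S(p,q)>L$ for all $p\in T_1$ and $q\in T_2$. Put $\alpha=\sum_{p\in T_1}x_{pr}$ and $\beta=\sum_{q\in T_2}x_{sq}$. The Hamiltonian chain, single-mop and double-mop inequalities

$$\alpha+\beta+x(E(S))\le|S|\qquad(\text{if }|T_1|=|T_2|=1) \tag{17}$$

$$2\alpha+\beta+2x(E(S))\le2|S|\qquad(\text{if }|T_1|=1) \tag{19}$$

$$\alpha+\beta+2x(E(S))\le2|S|-1\qquad(\text{if }|S|\ge3) \tag{20}$$

are valid. Also, for any non-empty $S\subseteq W$ with $H^d_S(p,q)>L$ for all distinct $p,q\in B$, the following inequality is valid:

$$x(\delta(S))\ge4. \tag{18}$$

**Proof.** Since $x(E(S))=|S|-\rho$, the first three inequalities read

$$\alpha+\beta\le\rho,\qquad2\alpha+\beta\le2\rho,\qquad\alpha+\beta\le2\rho-1.$$

Suppose $\rho=1$. Both $r$ and $s$ have a tour neighbour in $S$, so $\alpha,\beta\le1$. If $\alpha=\beta=1$, some chain passes consecutively through a vertex $p\in T_1$, all of $S$, and a vertex $q\in T_2$. Its two black ends are distinct because $|B|\ge2$, so the end on the side of $p$ is not $q$, and the other end is not $p$. Its length is then at least $\Lambda_S(p,q)>L$, which is impossible. Hence $\alpha+\beta\le1$, and all three inequalities hold.

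Suppose $\rho\ge2$. The bounds $\alpha\le\min\{2,|T_1|\}$ and $\beta\le\min\{2,|T_2|\}$ give (17) and (19). They also give (20) unless $\alpha=\beta=\rho=2$. In that case the only runs are $\{r\}$ and $\{s\}$, contrary to $|S|\ge3$.

Finally, if (18) fails then $\rho=1$, and one chain contains $S$. Let $p,q$ be its ends. Skipping its white vertices outside $S$ gives $H^d_S(p,q)\le L$, a contradiction. □

## 2. Conclusions

With the provisos stated above, the GLS model and cuts follow from one count over runs, complementation, rounding, and the distinction between one run and several.

The argument also shows a redundancy. The complementation step uses only (2), so it applies to fractional points. Under (2), inequality (15) for $S$ and inequality (8) for $W\setminus S$ are the same constraint, and an exact separation procedure for one family serves for the other.

Likewise, (2) and (4) give $|B|-N-t\ge\lceil|W\setminus S|/Q\rceil$, that is, $t+N\le\lfloor(g+|S|)/Q\rfloor$. Inequality (14) therefore cuts off no non-negative point satisfying (2) and all of (4).

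## Appendix: Limits of the original statements

GLS state neither the triangle inequality nor the exclusion of long edges between black vertices. The first two examples show why these points must be addressed.

*Non-metric lengths.* Give length 1 to the edges of the cycle $(v_1,\dots,v_6)$ and length 5 to all other edges. Let $B=\{v_1,v_6\}$, $Q=4$, $L=5$ and $S=\{v_2,v_3\}$. The cycle is feasible. With $c$ in place of $d$, however, (5) reads $1\le-2$. Also $H_S(v_1,v_6)=7>L$, although $x(\delta(S))=2$.

*Long edges between black vertices.* On a line, place black vertices at $0,2,5$ and a white vertex at $1$. Let $Q=1$ and $L=2$. The tour $(0,1,2,5)$ satisfies (2)–(6), but its edge $(2,5)$ is a chain of length 3.

*The facet remark.* GLS remark without proof that, for $L=\infty$, inequalities (8), (10), (11) and (16) are attained by feasible tours and define facets of the projection on the $(b,w)$-plane. This is not one of their propositions, and we do not claim it, since it fails in general. If $|S|=|W\setminus S|\ge1$, equality in (10) would leave no tour edge between $W$ and $B$.
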